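# Self-Sustained Noise in Linear-Quadratic Stochastic Differential Games with a Common Noisy Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single controller of a stable plant falls silent when the multiplicative noise of its input channel grows. This paper asks whether several players do the same. We consider linear-quadratic games with a stable plant, linearly independent inputs and one common noise on the input gain. Suppose that one determinant, formed from the values of the uncontrolled plant, is negative. Then, for almost all such games and all large noise levels, there are two feedback Nash equilibria whose noise does not vanish. In the limit they cost every player more than no control at all, and the local rate of coupled-improvement policy iteration (CI-PI) at them tends to infinity. A quiet equilibrium also exists and attracts CI-PI, but it repels iterated best response (IBR) and cannot be reached by continuation from zero noise. On each sufficiently long finite horizon with a common positive definite terminal weight, the linear feedback equilibrium is unique and stays noisy whenever it exists. We prove its existence for two states and two players with scalar inputs. In an explicit example, IBR is attracted to an equilibrium that is costlier than the quiet one by an arbitrarily large factor.

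**Keywords:** Stochastic differential game; Feedback Nash equilibrium; Multiplicative noise; Policy iteration; Equilibrium selection

## 1. Introduction

Differential games describe decision makers with separate objectives who steer one dynamical system [1]. In applications such as motor control, every action also injects noise in proportion to its size [2]. In linear-quadratic (LQ) games, such noise ties the stationarity conditions of the players into one linear system [3, 4]. Its coefficient matrix is called the improvement matrix.

Handwerker, Günther, Thömmes, Varga and Hohmann [5] introduced CI-PI, which inverts this matrix in every step, and compared it with IBR. They study equilibria with a small stability margin, at which the values of all players align with one critical mode. Under nondegeneracy conditions, the improvement matrix is then nonsingular, the local rate of CI-PI vanishes with the margin, and IBR converges locally for two players. In their experiments, the two schemes agreed whenever both converged.

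This analysis does not say what growing noise does to a stable plant, whose margin the players can preserve by doing nothing. For one decision maker, the answer is Brainard's principle that an unreliable instrument is used less [6]. Multiplicative uncertainty has also been studied in macroeconomic policy games [7], and caution can backfire when it is anticipated [8]. Self-fulfilling volatility is known in competitive financial models [9], and a singular limit need not select the cheapest equilibrium of a mean-field game [10]. To our knowledge, it has not been asked whether the players of an LQ game fall silent when their channel degenerates into noise.

In this paper, we show that they need not. Each player may keep injecting noise only to offset the noise of the others. The obstruction to silence is the sign of the determinant of the improvement matrix, which turns out to be conserved. For a stable plant, independent inputs and a common noise, our contributions are:

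1. A description of the quiet equilibrium. If the determinant $\det G^0$ defined in Section 2 is negative, this equilibrium is disconnected from the noise-free game and repels IBR, even for two players (Theorem 1).
2. An existence theorem for loud equilibria, for any number of players and almost all data with $\det G^0<0$. At these equilibria, the scaled improvement matrix becomes singular and the rate of CI-PI diverges (Theorem 2).
3. A sign test that decides, except in a borderline case, whether the finite-horizon equilibrium is quiet or loud, with existence on all horizons for planar two-player games (Theorem 3).

**Notation:** $\mathbb S^n$ is the space of symmetric matrices with the order $\succeq$. We write $\rho$ for the spectral radius, $\operatorname{adj}$ for the adjugate, $\mathcal D$ for the Fréchet derivative, $M_{\rm d}$ for the block-diagonal part of $M$, and $e_1$ for the first unit vector. Square matrices act on gain perturbations from the left.

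## 2. Problem Formulation

The players $i\in\mathcal I=\{1,\dots,N\}$ choose controls $u_i\in\mathbb R^{m_i}$, and the state $x\in\mathbb R^n$ obeys

$$dx=Ax\,dt+\sum_{i\in\mathcal I}B_iu_i\,(dt+s\,dW)\tag{1}$$

with a scalar Brownian motion $W$ and a noise level $s\ge0$. This is the model of [5] with $C=0$ and $D_i=sB_i$. Player $i$ minimizes

$$J_i=\mathbb E\int_0^\infty\Big(x^\top Q_ix+\sum_{j\in\mathcal I}u_j^\top R_{ij}u_j\Big)dt,\tag{2}$$

where $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$. We set $B=[B_1\cdots B_N]\in\mathbb R^{n\times m}$, $R=\operatorname{blkdiag}(R_{11},\dots,R_{NN})$, $R_i=\operatorname{blkdiag}(R_{i1},\dots,R_{iN})$ and $Q=(Q_1,\dots,Q_N)$.

**Assumption 1 (Stable plant, independent inputs).** $A$ is Hurwitz and $B$ has full column rank.

A gain profile $K\in\mathbb R^{m\times n}$ defines the feedback $u=-Kx$ and the operator

$$\mathcal L_K(Z)=(A-BK)^\top Z+Z(A-BK)+s^2K^\top B^\top ZBK .$$

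The profile is mean-square stabilizing if and only if the spectrum of $\mathcal L_K$ lies in the open left half-plane. Equivalently, $\mathcal L_K(Z)\prec0$ for some $Z\succ0$ [11, Thm. 1.5.3]. In this case $J_i=x_0^\top P_i(K)x_0$, where the value $P_i(K)\succ0$ solves

$$\mathcal L_K(P_i)+Q_i+K^\top R_iK=0.\tag{3}$$

An *equilibrium* is a stabilizing profile at which no player can lower its cost, from any initial state, by a stabilizing change of its own gain.

For $P=(P_1,\dots,P_N)$, let $b(P)\in\mathbb R^{m\times n}$ have the block rows $B_i^\top P_i$, and let

$$G(P)=b(P)B=[B_i^\top P_iB_j]_{i,j},\qquad H(P)=R+s^2G(P).$$

Then $H$ is the improvement matrix. Where it is nonsingular, CI-PI is the map $\mathcal T_{\rm CI}(K)=H(P(K))^{-1}b(P(K))$. The map $\mathcal T_{\rm IBR}$ replaces all gains simultaneously by best responses.

**Proposition 1 (Equilibria and local dynamics [3], [5, Props. 1, 3, 4]).** *A stabilizing profile $K$ with values $P$ is an equilibrium if and only if*

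$$H(P)K=b(P).\tag{4}$$

*If, in addition, $H=H(P)$ is nonsingular, both maps are continuously differentiable near $K$. With the coupling $\mathcal J=I-H_{\rm d}^{-1}H$,*

$$I-\mathcal D\mathcal T_{\rm IBR}(K)=(I-\mathcal J)\big(I-\mathcal D\mathcal T_{\rm CI}(K)\big).\tag{5}$$

We say that $K$ *attracts* a scheme $\mathcal T$ if its local rate $\rho(\mathcal D\mathcal T(K))$ is below one, and *repels* it if the rate exceeds one.

The profile $K=0$ is stabilizing for every $s$. Its values solve $A^\top P_i^0+P_i^0A+Q_i=0$, and we write

$$G^0=G(P^0)=[B_i^\top P_i^0B_j]_{i,j}.$$

The closed-loop diffusion matrix is $-sBK$, so that $sK$ measures the injected noise.

**Definition 1 (Quiet and loud).** A family of equilibria $K(s)$ is *quiet* if $sK(s)\to0$ as $s\to\infty$, and *loud* if $\liminf\|sK(s)\|>0$.

**Problem 1.** Decide whether loud equilibria exist. If they do, determine which kind of equilibrium is selected by CI-PI, by IBR, by continuation in $s$ and by a finite horizon.

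## 3. The Quiet Equilibrium and the Sign of the Improvement Matrix

This section rescales the game, derives the conservation law and describes the quiet equilibrium. Assumption 1 holds in Sections 3 and 4.

### 3.1. Scaled Game

Put $\varepsilon=1/s$, $L=sK$ and $F=\varepsilon I-BL$. Then $\mathcal L_K$ becomes

$$\mathcal L_{L,\varepsilon}(Z)=A^\top Z+ZA-\varepsilon^2Z+F^\top ZF,$$

and (3) and (4) become

$$\mathcal L_{L,\varepsilon}(P_i)+Q_i+\varepsilon^2L^\top R_iL=0,\tag{6}$$

$$H_\varepsilon(P)L=\varepsilon\,b(P),\qquad H_\varepsilon(P):=\varepsilon^2R+G(P).\tag{7}$$

These equations make sense for all real $\varepsilon$. Let $\mathcal O$ be the open set of pairs $(L,\varepsilon)$ for which $\mathcal L_{L,\varepsilon}$ is stable. On $\mathcal O$, the solution $\mathcal P(L,\varepsilon)$ of (6) is smooth. It satisfies $\mathcal P(0,\varepsilon)=P^0$ and $\mathcal P(-L,-\varepsilon)=\mathcal P(L,\varepsilon)$.

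**Lemma 1 (Cost of noise).** *There is $c>0$ such that, for all $s\ge1$, all stabilizing $K$ and all $i$,*

$$P_i(K)\succeq P_i^0-cs^{-2}I,\qquad \operatorname{tr}\big(P_i(K)-P_i^0\big)\ge c^{-1}\|sK\|^2-cs^{-2}.$$

*Proof.* Let $\Pi_\varepsilon(Z)=\int_0^\infty e^{-\varepsilon^2t}e^{A^\top t}Ze^{At}dt$. By (6), $P_i\succeq\Pi_\varepsilon(Q_i)+\Pi_1(F^\top P_iF)$. Here $\Pi_\varepsilon(Q_i)=P_i^0+O(\varepsilon^2)$, which gives the first bound. Since $P_i\succeq\Pi_1(Q_i)\succ0$, the trace of $\Pi_1(F^\top P_iF)$ is at least a fixed positive multiple of $\|F\|^2\ge\frac12\|BL\|^2-\varepsilon^2$. The second bound follows because $B$ is injective. ∎

No player can thus gain more than $O(s^{-2})$ from control, and persistent noise harms all of them. For $N=1$, optimality gives $P_1\preceq P_1^0$ and hence $K=O(s^{-2})$. This is Brainard's principle in the present model.

### 3.2. Conservation of the Sign

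**Proposition 2 (Sign conservation).** *Every solution $(P,K)$ of (4) satisfies*

$$H(P)\,(I-s^2KB)=R.\tag{8}$$

*Hence $H(P)$ is nonsingular, and $\det H(P)$ has constant sign along every continuous path of solutions.*

*Proof.* By (4), $s^2H(P)KB=s^2b(P)B=H(P)-R$. ∎

Identity (8) is an analogue of the familiar discrete-time formula $(I+\sum_iB_iR_{ii}^{-1}B_i^\top P_i)A_{\rm cl}=A$, cf. [1, Ch. 6].

### 3.3. Local Dynamics at the Quiet Equilibrium

**Theorem 1 (Quiet equilibrium).** *Let Assumption 1 hold and $\det G^0\ne0$. There is $r>0$ such that, for all large $s$, exactly one equilibrium $K^{\rm q}$ satisfies $\|sK^{\rm q}\|\le r$. It has the following properties.*

1. *$K^{\rm q}$, $P(K^{\rm q})-P^0$ and $\mathcal D\mathcal T_{\rm CI}(K^{\rm q})$ are all $O(s^{-2})$.*
2. *If $\det G^0<0$, then $K^{\rm q}$ repels IBR.*
3. *If $\det G^0<0$, no continuous path of equilibria $(s,K)$ joins $K^{\rm q}$ to the level $s=0$. Any continuous family of equilibria defined for all $s\ge0$ is then loud.*

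*Proof.* (Existence and statement 1) Choose $r$ such that the set $\|L\|\le r$, $|\varepsilon|\le r$ lies in $\mathcal O$ and $\det H_\varepsilon(\mathcal P(L,\varepsilon))$ has the sign of $\det G^0$ on it. There, CI-PI is the map $L\mapsto\varepsilon H_\varepsilon(\mathcal P)^{-1}b(\mathcal P)$, and its fixed points are the equilibria. The map is $O(\varepsilon)$. Since $\mathcal P$ is even, $\mathcal D\mathcal P(0,0)=0$, so that the derivative of the map is $O(\varepsilon(\|L\|+\varepsilon))$. For small $\varepsilon$, it is therefore a contraction of the ball $\|L\|\le r$. Its unique fixed point is $O(\varepsilon)$, and statement 1 follows.

(Statement 2) By (5) and statement 1, $\mathcal D\mathcal T_{\rm IBR}(K^{\rm q})\to I-(G^0_{\rm d})^{-1}G^0$. Since $G^0_{\rm d}\succ0$, the matrix $(G^0_{\rm d})^{-1}G^0$ has a negative determinant and hence a negative real eigenvalue. The limit thus has an eigenvalue above one.

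(Statement 3) We have $\det H=\det R>0$ at $s=0$ and $\det H<0$ at $K^{\rm q}$. Proposition 2 excludes a path between them. For large $s$, every equilibrium other than $K^{\rm q}$ has $\|sK\|>r$. ∎

**Remark 1 (Damping and update order).** Statement 2 also holds if the players move fixed fractions $\alpha_i>0$ towards their best responses, simultaneously or in a fixed order. The limit derivative is then $I-S^{-1}G^0$, where $S$ is block triangular in that order with diagonal blocks $G^0_{ii}/\alpha_i$. Since $\det S>0$, the same argument applies.

**Remark 2 (The sign condition).** For two players with scalar inputs, player $i$ offsets a small amount of noise from player $j$ in the ratio $G^0_{ij}/G^0_{ii}$. The condition $\det G^0<0$ says that the product of the two ratios exceeds one. This is common for similar actuators. For $B_2=B_1+\vartheta e$,

$$\det G^0=\vartheta\,e^\top\big[(B_1^\top P_1^0B_1)P_2^0-(B_1^\top P_2^0B_1)P_1^0\big]B_1+O(\vartheta^2).$$

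Unless $P_1^0B_1$ and $P_2^0B_1$ are parallel, half of all directions $e$ give $\det G^0<0$ for small $\vartheta>0$. The condition also holds on a nonempty open set of data for every $N\ge2$ and $m\le n$. Indeed, for $A=-I/2$ we have $P_i^0=Q_i$, and $G^0$ can be any matrix with positive definite diagonal blocks.

## 4. Loud Equilibria under Growing Noise

This section constructs loud equilibria when $\det G^0<0$. Section 4.1 solves a limit problem at $\varepsilon=0$, Section 4.2 shows that its solutions are generically regular, and Section 4.3 continues them to finite noise levels.

**Assumption 2 (General position).** Every $A$-invariant subspace $V$ satisfies $V\cap\operatorname{im}B=\{0\}$ or $V+\operatorname{im}B=\mathbb R^n$.

This always holds for $m=n$. It also holds for almost all $(A,B)$, since a matrix with distinct eigenvalues has finitely many invariant subspaces.

To treat all $m\le n$ together, we use the following notation.

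| | $\nu$ | $L_\varepsilon$ | $\beta(P)$ | $\mathcal Z$ |
|---|---|---|---|---|
| $m<n$ | $1$ | $0$ | $b(P)$ | $\ker B^\top$ |
| $m=n$ | $3$ | $\varepsilon B^{-1}$ | $-RB^{-1}$ | $\mathbb R^n$ |

In both cases, (7) is equivalent to

$$H_\varepsilon(P)(L-L_\varepsilon)=\varepsilon^\nu\beta(P).\tag{9}$$

For $z\in\mathbb R^n$, let $X_z=\Pi_0(zz^\top)$. Its kernel $\{x:z^\top e^{At}x\equiv0\}$ is $A$-invariant and orthogonal to $z$.

### 4.1. Limit Problem

We look for a gain $vz^\top$ of rank one that solves (9) at $\varepsilon=0$. We also impose a condition on $z$ that allows the solution to persist for $\varepsilon>0$.

**Lemma 2 (Self-sustained noise).** *Let Assumptions 1 and 2 hold and $\det G^0<0$. There are $v\in\mathbb R^m\setminus\{0\}$, unit vectors $\ell\in\mathbb R^m$ and $z\in\mathcal Z$, and $\lambda\in\mathbb R$ such that $(vz^\top,0)\in\mathcal O$ and the values $\bar P=\mathcal P(vz^\top,0)$ satisfy*

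$$G(\bar P)v=0,\qquad G(\bar P)^\top\ell=0,\qquad\beta(\bar P)^\top\ell=\lambda z.\tag{10}$$

*Moreover, $\bar P_i=P_i^0+\gamma_iX_z$ with $\gamma_i>0$ for all $i$.*

*Proof.* (Values of rank-one gains) Let $\Omega$ be the manifold of all $(a,v,\ell,z)$ with $a>0$ and unit vectors $v,\ell\in\mathbb R^m$ and $z\in\mathcal Z$. On $\Omega$, define

$$c_i=v^\top B^\top P_i^0Bv>0,\qquad\Gamma=\operatorname{blkdiag}(c_iI_{m_i}),\qquad P_i=P_i^0+ac_iX_z.$$

Let $L=\varrho\,vz^\top$ with $\varrho^2=a/(1+a\,v^\top B^\top X_zBv)$. Then $L^\top B^\top P_iBL=ac_i\,zz^\top$, and hence $\mathcal L_{L,0}(P_i)=-Q_i$. Since $P_i\succ0$, this gives $(L,0)\in\mathcal O$ and $P=\mathcal P(L,0)$. It thus suffices to solve (10) on $\Omega$ and then replace $v$ by $\varrho v$. Note that $G(P)=G^0+a\Gamma B^\top X_zB$.

(Homotopy) The real matrices with negative determinant form a connected set. Let $G^0_\theta$, $\theta\in[0,1]$, be a smooth path in this set from $G^0$ to $\operatorname{diag}(-1,1,\dots,1)$. Fix a unit vector $z_0\in\mathcal Z$ and put

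$$\begin{aligned}\Gamma_\theta&=(1-\theta)\Gamma+\theta I,& Y_\theta&=(1-\theta)B^\top X_zB+\theta I,\\ G_\theta&=G^0_\theta+a\Gamma_\theta Y_\theta,&\beta_\theta&=(1-\theta)\beta(P)+\theta e_1z_0^\top.\end{aligned}$$

With the orthogonal projector $\pi_z$ onto $\mathcal Z\cap z^\perp$, let

$$\sigma_\theta=\big(G_\theta v,\ (I-vv^\top)G_\theta^\top\ell,\ \pi_z\beta_\theta^\top\ell\big)\in\mathbb R^m\oplus v^\perp\oplus(\mathcal Z\cap z^\perp).$$

Reversing $v$ reverses the first component, reversing $\ell$ reverses the other two, and reversing $z$ has no effect. Hence $\sigma_\theta$ is a section of a vector bundle over $\Omega/\{\pm1\}^3$ whose rank equals the dimension of the base. At a zero, $G_\theta^\top\ell$ is both parallel and orthogonal to $v$, so that $G_\theta^\top\ell=0$. At a zero of $\sigma_0$, moreover, $\beta^\top\ell\in\mathcal Z$, because $B^\top b^\top\ell=G^\top\ell=0$. The zeros of $\sigma_0$ therefore solve (10).

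(Compactness) The matrices $G^0_\theta$ are nonsingular, so $a$ is bounded away from zero on the zeros of the homotopy. Suppose that $a\to\infty$ along a sequence of zeros on which $(\theta,v,\ell,z)$ converges. Dividing by $a$ gives $Y_\theta v=0$ and $Y_\theta\Gamma_\theta\ell=0$ in the limit. Hence $\theta=0$, and both $Bv$ and $B\Gamma\ell$ lie in $V=\ker X_z$.

For $m<n$, we then have $0\neq Bv\in V$ and $V+\operatorname{im}B\subset z^\perp$, contrary to Assumption 2. For $m=n$, the third component gives $-B^{-\top}R\ell=\lambda z$ for some $\lambda$. Then $0=\lambda z^\top B\Gamma\ell=-\ell^\top R\Gamma\ell$, contrary to $R\Gamma\succ0$. The zero set of the homotopy is thus compact.

(Parity) For $\theta=1$, we have $G_1=\operatorname{diag}(a-1,a+1,\dots,a+1)$. Up to signs, the only zero of $\sigma_1$ is $(1,e_1,e_1,z_0)$. The linearization there,

$$(\Delta a,\Delta v,\Delta\ell,\Delta z)\mapsto(\Delta a\,e_1+2\Delta v,\ 2\Delta\ell,\ -\Delta z),$$

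is injective on the tangent space. The intersection number of $\sigma_1$ with the zero section is therefore $1$ modulo $2$. This number is invariant under homotopies with compact zero set [12, Ch. 2], so $\sigma_0$ has a zero. ∎

### 4.2. Generic Regularity

Let $d=Nn(n+1)/2$, and for $\mu\in\mathbb R$ define

$$\Lambda(P,\mu,\varepsilon)=L_\varepsilon+\mu\operatorname{adj}(H_\varepsilon(P))\,\beta(P).$$

This gain solves (9) whenever $\mu\det H_\varepsilon(P)=\varepsilon^\nu$.

Let $\mathcal Y$ be the set of pairs $(P,\mu)$ with $P_i\succ0$, $\operatorname{rank}G(P)=m-1$ and $\mu\ne0$. At such a point, $\operatorname{adj}G$ is a nonzero multiple of $v\ell^\top$, where $v$ and $\ell$ are right and left null vectors of $G$. The differential of $\det G$ is then a nonzero multiple of $\Delta P\mapsto\sum_i(B_i\ell_i)^\top\Delta P_i\,Bv$, where $\ell_i$ is the $i$-th block of $\ell$. This functional does not vanish, so $\mathcal Y$ is a manifold of dimension $d$. The map

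$$\Psi:\mathcal Y\to(\mathbb S^n)^N,\qquad\Psi_i(P,\mu)=-\mathcal L_{\Lambda(P,\mu,0),0}(P_i),$$

recovers the state weights from (6) at $\varepsilon=0$.

**Lemma 3 (Generic regularity).** *Fix $A$, $B$ and $R$, and let $N\ge2$. There is a null set $\mathcal N\subset(\mathbb S^n)^N$ with the following property. If $Q\notin\mathcal N$, then $Q$ is a regular value of $\Psi$, and every solution as in Lemma 2 has $\lambda\ne0$ and $\operatorname{rank}G(\bar P)=m-1$.*

*Proof.* The critical values of $\Psi$ form a null set by Sard's theorem. For the other two claims, we use that a polynomial map does not increase the dimension of a semialgebraic set [13, Sec. 2.8].

(Rank of the constraints) Let $\mathcal U$ be the set of pairs $(v,\ell)$ such that $\ell\ne0$ and $v$ has at least two nonzero blocks. Every nonzero null vector of $G(P)$ has two such blocks when all $P_i\succ0$, since the diagonal blocks of $G(P)$ are then positive definite.

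Fix $(v,\ell)\in\mathcal U$. Suppose that $(\eta,\xi)\in\mathbb R^m\times\mathbb R^n$ satisfies $\eta^\top G(P)v+\ell^\top b(P)\xi=0$ for all $P\in(\mathbb S^n)^N$. Taking $P_i=xx^\top$ and all other $P_j=0$ gives

$$(x^\top B_i\eta_i)(x^\top Bv)=-(x^\top B_i\ell_i)(x^\top\xi)\qquad\text{for all }x\text{ and }i.$$

Choose $i$ with $\ell_i\ne0$. Since $Bv$ is not parallel to $B_i\ell_i$, unique factorization gives $\xi=cBv$ for some $c$. The identities for all $i$ then give $\eta=-c\ell$. Hence the linear map $P\mapsto(G(P)v,b(P)^\top\ell)$ has rank $m+n-1$. Restricting $\xi$ to $\operatorname{im}B$ shows that $P\mapsto(G(P)v,G(P)^\top\ell)$ has rank $2m-1$.

(The case $\lambda=0$) This case requires $m<n$ and $b(P)^\top\ell=0$. The corresponding tuples $(v,\ell,z,P)$ form a semialgebraic set of dimension at most

$$(2m-1)+(n-m-1)+d-(m+n-1)=d-1.$$

The weights $Q_i=-\mathcal L_{vz^\top,0}(P_i)$ depend polynomially on the tuple and thus lie in a null set.

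(The rank of $G$) Let $\mathcal X$ be the set of all $(P,v,\ell)$ with $P_i\succ0$, $v\ne0$, $\|\ell\|=1$, $G(P)v=0$ and $G(P)^\top\ell=0$. By the first step, $\mathcal X$ is open in a vector bundle of total dimension $d$. We claim that the points with $\operatorname{adj}G(P)\ne0$ are dense in $\mathcal X$.

Let $\pi_{v,\ell}$ be the orthogonal projector onto the kernel of $P\mapsto(G(P)v,G(P)^\top\ell)$. Since the rank is constant, $\pi_{v,\ell}$ is rational in $(v,\ell)$ and has no poles on $\mathcal U$. The rational map $(Z,v,\ell)\mapsto\operatorname{adj}G(\pi_{v,\ell}Z)$ is not identically zero. Indeed, it equals $vv^\top$ if $v=\ell$ is a unit vector and $B^\top Z_iB=I-vv^\top$ for all $i$. It is therefore nonzero on a dense set, which proves the claim.

The semialgebraic subset of $\mathcal X$ on which $\operatorname{rank}G(P)<m-1$ thus has dimension below $d$. A solution with $\lambda\ne0$ defines the point $(\bar P,v/\lambda,\ell)\in\mathcal X$. Since $vz^\top=(v/\lambda)\ell^\top\beta(\bar P)$, the weights $Q$ are a polynomial function of this point. Solutions of rank below $m-1$ hence occur only for $Q$ in a null set. ∎

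### 4.3. Loud Equilibria and Their Local Rates

**Theorem 2 (Loud equilibria).** *Let Assumptions 1 and 2 hold, let $\det G^0<0$, and let $Q$ lie outside the null set $\mathcal N$. For all large $s$, there are two equilibria $K^\pm(s)$ with the following properties as $s\to\infty$.*

1. *$sK^\pm(s)\to\pm vz^\top\ne0$ and $P_i(K^\pm(s))\to P_i^0+\gamma_iX_z$ with $\gamma_i>0$. In the limit, every player thus pays more than without control, from almost every initial state.*
2. *$\det H$ is positive at one of them and negative at the other. At both, an eigenvalue of the coupling $\mathcal J$ tends to one.*
3. *$\rho\big(\mathcal D\mathcal T_{\rm CI}(K^\pm(s))\big)\to\infty$.*

*Proof.* (Continuation) Take a solution from Lemma 2. By Lemma 3, $\operatorname{adj}(G(\bar P))\beta(\bar P)$ is a nonzero multiple of $vz^\top$. Hence $\Lambda(\bar P,\pm\bar\mu,0)=\pm vz^\top$ for some $\bar\mu\ne0$. The map

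$$\Phi(P,\mu,\varepsilon)=\Big(P-\mathcal P\big(\Lambda(P,\mu,\varepsilon),\varepsilon\big),\ \ \mu\det H_\varepsilon(P)-\varepsilon^\nu\Big)$$

is smooth near $(\bar P,\pm\bar\mu,0)$ and vanishes there. Its zeros with $\varepsilon>0$ give equilibria $K=\varepsilon\Lambda$, by (6) and (9).

We show that $\mathcal D_{(P,\mu)}\Phi$ is nonsingular at both points. By the second component, a vector in its kernel is tangent to $\mathcal Y$. On $\mathcal Y$ and for $\varepsilon=0$, the first component has the blocks $-\mathcal L_{\Lambda,0}^{-1}(\Psi_i-Q_i)$. The vector therefore lies in the kernel of $\mathcal D\Psi$, which is trivial because $Q$ is a regular value. The implicit function theorem gives two smooth branches of zeros, and statement 1 follows.

(Statement 2) On the branches, $\det H_\varepsilon=\varepsilon^\nu/\mu$ with $\mu\to\pm\bar\mu$, and $H=s^2H_\varepsilon$. Moreover, $\mathcal J\to I-G(\bar P)_{\rm d}^{-1}G(\bar P)$, which fixes $v$.

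(Statement 3) Fix a small $\varepsilon>0$ and eliminate $\mu$ by the second component of $\Phi$. The first component becomes $P-\mathcal S(P)$, where $\mathcal S$ is the coupled improvement step followed by policy evaluation. The map $\mathcal T_{\rm CI}$ composes the same two steps in the opposite order, so that $\det(I-\mathcal D\mathcal S)=\det(I-\mathcal D\mathcal T_{\rm CI})$. The Schur complement formula gives

$$\det\mathcal D_{(P,\mu)}\Phi=\det H_\varepsilon\cdot\det(I-\mathcal D\mathcal T_{\rm CI}).$$

The left-hand side has a nonzero limit, whereas $\det H_\varepsilon\to0$. Hence

$$\big(1+\rho(\mathcal D\mathcal T_{\rm CI})\big)^{mn}\ge|\det(I-\mathcal D\mathcal T_{\rm CI})|\to\infty.\qquad∎$$

**Remark 3 (Partial alignment).** The mechanism is a partial form of the alignment of values found in [5]. The injected noise adds a multiple of one matrix $X_z$ to all values, and it settles at an amplitude at which $G$ is singular. Since $(vz^\top,0)\in\mathcal O$, the stability margin has a positive limit. Theorem 2 therefore does not contradict [5, Thm. 1]. It shows that high noise cannot replace the small margin assumed there.

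## 5. Selection by a Finite Horizon

On the infinite horizon, quiet and loud equilibria coexist. This section shows that a finite horizon can remove the quiet one.

Truncate (2) at time $T$ and add a common terminal cost $x(T)^\top P_Tx(T)$ with $P_T\succ0$. Gains are now continuous functions of the remaining time $\tau\in[0,T]$. At an equilibrium, each gain is optimal for its player from every initial time and state. The values solve

$$\dot P_i=\mathcal L_{K(\tau)}(P_i)+Q_i+K^\top R_iK,\qquad P_i(0)=P_T.\tag{11}$$

Each best response is a standard stochastic LQ problem with a unique optimal gain [14, Ch. 6]. Hence $K$ is an equilibrium if and only if (4) holds at every $\tau$.

Let $P^0(\tau)$ solve (11) for $K=0$, and let $g(\tau)=\det G(P^0(\tau))$. Then $g(0)>0$. If $A$ is Hurwitz, $g(\tau)\to\det G^0$ as $\tau\to\infty$.

**Theorem 3 (Finite horizon).** *Let $B$ have full column rank, let $A$ be arbitrary, and fix $T>0$.*

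1. *For each $s>0$ there is at most one equilibrium. For $n=m=N=2$ there is exactly one.*
2. *If $g>0$ on $[0,T]$, the equilibrium exists for all large $s$, and $\max_\tau\|K(\tau)\|=O(s^{-2})$.*
3. *If $g(\tau_0)<0$ for some $\tau_0\in[0,T]$, there is $c>0$ such that, for all large $s$, the equilibrium, if it exists, satisfies*

$$\int_0^T\|sK\|^2d\tau\ge c,\qquad\operatorname{tr}\big(P_i(T)-P_i^0(T)\big)\ge c\quad\text{for all }i.$$

*Proof.* (Uniqueness) We have $H(P(0))=R+s^2B^\top P_TB\succ0$. By Proposition 2, the values of an equilibrium stay in the open set $\{\det H>0\}$. They solve (11) with $K=H(P)^{-1}b(P)$, which is a smooth autonomous equation on this set. This proves uniqueness. An equilibrium exists if and only if the solution extends to $[0,T]$.

(A lower bound) Let $P_i^\varepsilon$ solve $\dot Z=A^\top Z+ZA-\varepsilon^2Z+Q_i$ with $Z(0)=P_T$. Variation of constants in (11) gives

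$$P_i(\tau)-P_i^\varepsilon(\tau)\succeq\int_0^\tau e^{-\varepsilon^2t}e^{A^\top t}\,(F^\top P_iF)(\tau-t)\,e^{At}dt\succeq0.\tag{12}$$

(Statement 2) With $L=\varepsilon H_\varepsilon^{-1}b$, the autonomous equation is smooth in $(P,\varepsilon)$ near the path $(P^0(\tau),0)$, which solves it for $\varepsilon=0$. Continuous dependence gives existence on $[0,T]$ and $L=O(\varepsilon)$.

(Statement 3) Suppose that $\int_0^T\|L\|^2d\tau\to0$ along equilibria with $\varepsilon\to0$. The coefficients of the linear equation (11) then converge in $L^1$ to those for $K=0$. Gronwall's inequality gives $P(\tau_0)\to P^0(\tau_0)$. Thus $\det H_\varepsilon(P(\tau_0))\to g(\tau_0)<0$, contrary to $\det H>0$. This proves the first bound. The second follows from the trace of (12), as in Lemma 1.

(Planar case: comparison of the values) Let $n=m=N=2$ and fix $s>0$. Suppose that the maximal solution ends at a finite time $\tau^*$. Below, $\lesssim$ and $O(\cdot)$ hide constants that are uniform on $[0,\tau^*)$. By (12), the $P_i$ are uniformly positive definite.

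For some $c_0>0$, we have $\mathcal L_K(I)\succeq\frac12s^2K^\top B^\top BK-c_0I$. Choose $\omega>0$ and then $\chi$ such that, for all $i,j$,

$$\tfrac12\omega s^2B^\top B\succeq R_j,\qquad\chi Q_i\succeq Q_j+\omega c_0I,\qquad(\chi-1)P_T\succeq\omega I.$$

Then $Z=\chi P_i-P_j-\omega I$ satisfies $\dot Z\succeq\mathcal L_K(Z)$ and $Z(0)\succeq0$. It is thus the value of a nonnegative cost, so that $P_j\preceq\chi P_i$.

(Planar case: repulsion from the singular set) With $\Sigma_i=s^2B_iR_{ii}^{-1}B_i^\top$, put

$$M=BR^{-1}HB^{-1}=I+\Sigma_1P_1+\Sigma_2P_2,\qquad U=M^{-1},$$

$$p=\operatorname{tr}(P_1+P_2),\qquad q=\operatorname{tr}\big(U^\top(P_1+P_2)U\big),\qquad\delta=\frac{\det M}{\operatorname{tr}M}=\frac1{\operatorname{tr}U}>0.$$

Since $\Sigma_1+\Sigma_2\succ0$, the comparison gives $\|M\|\lesssim p\lesssim\operatorname{tr}M$. By the Cayley–Hamilton theorem, $E:=\delta U=I-M/\operatorname{tr}M$. Hence $E$ is bounded, and $UE^2=U-(I+E)/\operatorname{tr}M$. By (8), $U=I-s^2BK$, so that (11) reads

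$$\dot P_i=U^\top N_iU+O(p+\|U\|),\qquad N_i=s^{-2}P_i+s^{-4}B^{-\top}R_iB^{-1}.$$

Using $\|N_i\|\lesssim\operatorname{tr}M$, we obtain

$$\dot\delta=\operatorname{tr}(E^2\dot M)=\sum_i\operatorname{tr}(\Sigma_iU^\top N_iU)+O(p+\|U\|).$$

By the comparison, the sum is at least a positive multiple of $q$. Since $\|U\|^2\lesssim q$ and $1\lesssim p$, there are $c_1,c_2>0$ with

$$\dot\delta\ge c_1q-c_2p,\qquad\dot p\le c_2(q+p).\tag{13}$$

Where $\delta\ge1$, the matrix $U=E/\delta$ is bounded, and $q\lesssim p$. The function $\varphi=p-(c_2/c_1)\min(\delta,1)$ therefore satisfies $\dot\varphi\lesssim p\le\varphi+c_2/c_1$ almost everywhere. Thus $p$ is bounded. Since $\delta^{-2}\lesssim q$, the first inequality in (13) keeps $\delta$ away from zero, and with it $\det M\ge2\delta$. The solution stays in a compact subset of $\{\det H>0\}$, which contradicts $\tau^*<\infty$. ∎

For a planar two-player game with a stable plant and $\det G^0<0$, the linear feedback equilibrium on each sufficiently long horizon therefore exists, is unique and is loud.

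## 6. Example

This section shows that a loud equilibrium can attract IBR and can be arbitrarily costly. Let $0<\alpha<1$, $A=-\frac12I_2$, $R_{11}=R_{22}=1$, $R_{12}=R_{21}=0$, and

$$B_{1,2}=\frac1{\sqrt2}\begin{bmatrix}1\\ \pm1\end{bmatrix},\qquad Q_{1,2}=\begin{bmatrix}\alpha&\mp1\\ \mp1&4/\alpha\end{bmatrix}.$$

Then $P_i^0=Q_i$ and $\det G^0=(\alpha-1)(4/\alpha-1)<0$.

**Proposition 3 (Opposite selections).** *In this game, for all large $s$, the quiet equilibrium attracts CI-PI and repels IBR, while a loud equilibrium attracts IBR and repels CI-PI. From $x_0=e_1$, the ratio of each player's loud cost to its quiet cost tends to $1/\alpha$.*

*Proof.* Theorem 1 covers the quiet equilibrium.

(Symmetric profiles) The reflection $\operatorname{diag}(1,-1)$ exchanges the players. Both schemes therefore preserve the profiles $K_{1,2}=(k_1,\pm k_2)/\sqrt2$, for which $BK=\operatorname{diag}(k_1,k_2)$. The operator $-\mathcal L_K$ multiplies the entry $(j,l)$ by $d_{jl}=1+k_j+k_l-s^2k_jk_l$, and $P_1$ has the entries

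$$p_{jl}=\big((Q_1)_{jl}+k_jk_l/2\big)/d_{jl}.$$

Let $h_j=p_{jj}+p_{12}$, $f_j=1-s^2k_j$ and $\mu_j=1+s^2h_j$. On these profiles, $H$ acts as $\operatorname{diag}(\mu_1,\mu_2)$, and $H_{\rm d}=\bar\mu I$ with $\bar\mu=(\mu_1+\mu_2)/2$. CI-PI is the map $k_j\mapsto h_j/\mu_j$. Condition (4) reads $k_j=h_jf_j$, that is, $\mu_jf_j=1$.

(Loud equilibrium) Put $k_1=-\varepsilon w$ and $k_2=\varepsilon^2y$. The conditions become

$$h_1+\frac{\varepsilon^2w}{\varepsilon+w}=0,\qquad h_2(1-y)=\varepsilon^2y.$$

At $\varepsilon=0$, we have $h_1=\alpha/(1-w^2)-1$ and $h_2=h:=4/\alpha-1$. Thus $(w,y)=(\sqrt{1-\alpha},1)$ is a regular solution, and it continues to small $\varepsilon>0$. It is stabilizing, since $(d_{11},d_{12},d_{22})\to(\alpha,1,1)$. Moreover, $p_{11}\to1$, which gives the cost ratio.

(Rates) Differentiation with respect to $k_j$ gives

$$\partial_jp_{jj}=\frac{k_j-2f_jp_{jj}}{d_{jj}},\qquad\partial_jp_{12}=\frac{k_l/2-f_lp_{12}}{d_{12}}\quad(l\ne j).$$

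Since $f_1\sim ws$ and $f_2\sim1/(hs^2)$, the matrix $\mathcal Dh=[\partial_lh_j]_{j,l}$ has the entries

$$\partial_1h_1\sim-2ws/\alpha,\qquad\partial_2h_1\sim ws,\qquad\partial_1h_2=O(s^{-2}),\qquad\partial_2h_2\sim ws.$$

On symmetric profiles, $\mathcal D\mathcal T_{\rm CI}=\operatorname{diag}(f_1^2,f_2^2)\mathcal Dh$. Its trace is asymptotic to $-2w^3s^3/\alpha$, so CI-PI is repelled.

Let $\Theta$ be the restriction of $\mathcal D\mathcal T_{\rm IBR}$ to symmetric profiles. Each best response depends only on the other player's gain, so the full derivative is similar to $\left[\begin{smallmatrix}0&\Theta\\ \Theta&0\end{smallmatrix}\right]$ and has the spectral radius $\rho(\Theta)$. By (5),

$$\bar\mu(I+\Theta)=\operatorname{diag}(\mu_2,\mu_1)+\operatorname{diag}(f_1,f_2)\mathcal Dh=\begin{bmatrix}\big(\frac{2+\alpha}{\alpha}+o(1)\big)s^2&O(s^2)\\ O(s^{-4})&\big(\frac1w+\frac wh+o(1)\big)s^{-1}\end{bmatrix}.$$

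Since $\bar\mu\sim hs^2/2$, the trace of $I+\Theta$ tends to $(4+2\alpha)/(4-\alpha)\in(1,2)$. Its determinant is positive and of order $s^{-3}$. Both eigenvalues of $I+\Theta$ thus lie in $(0,2)$ for large $s$, and $\rho(\Theta)<1$. ∎

The attraction of IBR is slow, since $1-\rho(\Theta)$ is of order $s^{-3}$. For each fixed large $s$, however, both equilibria are nondegenerate and all four rate inequalities are strict. They therefore persist on an open set of games in the full class of [5], with $C\ne0$ and $D_i$ not proportional to $B_i$.

## 7. Conclusion

Players who share a noisy channel need not fall silent as the noise grows. For a stable plant with independent inputs and $\det G^0<0$, the quiet equilibrium has the wrong sign of a conserved determinant. CI-PI converges to it locally, whereas it is unstable under IBR and cannot be reached by continuation from zero noise. Almost all such games also have loud equilibria, at which the rate of CI-PI diverges. Planar two-player games of this kind have only a loud linear feedback equilibrium on each sufficiently long horizon.

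Three questions remain open. We have not classified all loud equilibria, and in particular we do not exclude them when $\det G^0>0$. Existence of loud finite-horizon equilibria is proved only in the planar case. Attraction of IBR to a loud equilibrium is proved only for the example and its perturbations.

## References

[1] T. Başar, G. J. Olsder, Dynamic Noncooperative Game Theory, 2nd ed., SIAM, 1998.

[2] E. Todorov, Stochastic optimal control and estimation methods adapted to the noise characteristics of the sensorimotor system, Neural Computation 17 (2005) 1084–1108.

[3] L. Günther, K. Handwerker, F. Thömmes, B. Varga, S. Hohmann, Infinite-horizon inverse linear-quadratic differential games with state- and control-dependent noise, arXiv:2608.17939 (2026).

[4] K. Handwerker, F. Thömmes, L. Günther, B. Varga, S. Hohmann, Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent noise, arXiv:2608.17940 (2026).

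[5] K. Handwerker, L. Günther, F. Thömmes, B. Varga, S. Hohmann, Coupled-improvement policy iteration in linear-quadratic stochastic differential games with state- and control-dependent noise, arXiv:2611.37634 (2026).

[6] W. C. Brainard, Uncertainty and the effectiveness of policy, American Economic Review 57 (1967) 411–425.

[7] G. Di Bartolomeo, F. Giuli, M. Manzo, Policy uncertainty, symbiosis, and the optimal fiscal and monetary conservativeness, Empirica 36 (2009).

[8] S. Dupraz, S. Guilloux-Nefussi, A. Penalver, A pitfall of cautiousness in monetary policy, International Journal of Central Banking 19 (2023).

[9] P. Khorrami, F. Mendo, Rational sentiments and financial frictions, working paper.

[10] F. Delarue, R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, arXiv:1808.09137 (2018).

[11] T. Damm, Rational Matrix Equations in Stochastic Control, Springer, 2004.

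[12] V. Guillemin, A. Pollack, Differential Topology, Prentice-Hall, 1974.

[13] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[14] J. Yong, X. Y. Zhou, Stochastic Controls: Hamiltonian Systems and HJB Equations, Springer, 1999.
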